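# Proximal Synthetic Control without a Bridge Function: Root-T Inference from Polylogarithmically Many Control Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal synthetic control methods give root-$T$ inference on a treatment effect when some function of the donors' outcomes has exactly the conditional mean of the treated unit's untreated outcome. Such a bridge function need not exist, and in the logistic factor model it generically does not. We show that the assumption can be dropped. Every unit may have its own unknown nonlinear response to the latent factors, outcomes may be binary or counts, and errors may be serially dependent. For response curves of Gevrey order $s>1$, and under overlap, a linear estimating equation gives a root-$T$ asymptotically normal estimator with only $N\ge C(\log T)^{2s}$ control units. We prove that this order is sharp: no estimator is uniformly root-$T$ consistent when $N=o\{(\log T)^{2s}\}$. Above the threshold, the estimator has the same first-order expansion as an oracle that observes the factors. For analytic curves, $(\log T)^{2+\epsilon}$ control units suffice and $o(\log^2T)$ do not.

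## 1 Introduction

A synthetic control (SC) predicts the untreated trajectory of one treated unit from the trajectories of control units (Abadie and Gardeazabal 2003; Abadie et al. 2010). When the controls are noisy measurements of latent factors, least squares weights are inconsistent (Ferman and Pinto 2021). Shi et al. (2021) resolved this by splitting the controls into donors and proxies, following the proximal approach of Miao et al. (2018). Their main inferential result, Theorem 3, gives root-$T$ asymptotic normality in a linear factor model in which an exact SC exists. In nonlinear models they identify the effect by assuming an exact confounding bridge function.

Later proximal work keeps an assumption of this kind. Qiu et al. (2024) obtain double robustness from outcome and treatment bridge functions. Fry (2025) allows partially identified weights in the linear model. Bennett et al. (2023) allow weakly identified bridge functions. Kallus et al. (2021) allow for approximation error, but treat its size as given.

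Another approach is to use so many measurements that the factors can be recovered or matched. Bai and Wang (2026) do this in linear models. Feng (2020) and Deaner et al. (2025) do it in nonlinear ones, with the roles of units and dates exchanged. In these nonlinear methods the error decays as a power of the number of measurements, so root-$T$ inference calls for a number of controls that is polynomial in $T$. Higher-order bias removal is available when the likelihood is specified (Dhaene and Weidner 2023; Bonhomme et al. 2024).

In this paper we obtain root-$T$ normality of the estimated effect with no linear model, no bridge function and no likelihood. The key fact is that $N$ heterogeneous controls always support an approximate bridge with error $\exp\{-cN^{1/(2s)}\}$, and that this bridge can be estimated stably from the proxies. A polylogarithmic number of controls is therefore enough. We also determine exactly which power of $\log T$ is needed. To our knowledge, neither the upper nor the lower bound was known.

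Several ingredients are borrowed. The donor–proxy moment equation is that of Shi et al. (2021), in the series form of Newey and Powell (2003). Cross-sectional averages index the factors as in Pesaran (2006) and Fan and Liao (2022). Inverting an expectation operator by a Neumann series is the idea behind iterated bias reduction (Koltchinskii 2021). Our localization step is a weighted estimate in the style of Combes and Thomas (1973). The lower bound uses oscillating perturbations, as in errors-in-variables regression (Fan and Truong 1993).

Section 2 reviews the proximal approach and states our model. Section 3 constructs the approximate bridge, develops inference and gives the lower bound. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Review of proximal synthetic control methods

We observe a treated unit $Y_t$ and controls $W_{jt}$, $j=1,\dots,N$, at dates $t=1,\dots,T$. The pre-treatment period is $\mathcal T_0=\{1,\dots,T_0\}$. The post-treatment period $\mathcal T_1$ consists of the remaining $T_1$ dates, and $T_0/T_1\to\rho\in(0,\infty)$. We see $Y_t=Y_t(0)$ on $\mathcal T_0$ and $Y_t=Y_t(1)$ on $\mathcal T_1$, and the controls are unaffected by treatment.

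All expectations are conditional on the path of the latent factors $\lambda_t\in\mathbb R^r$. The target is
$$\bar\tau=T_1^{-1}\sum_{t\in\mathcal T_1}\tau_t,\qquad \tau_t=E\{Y_t(1)-Y_t(0)\}.$$

Split the controls into donors $\mathcal D$ and proxies $\mathcal Z$, with outcome vectors $W_t$ and $Z_t$. Shi et al. (2021) assume that a function $h$ satisfies
$$E\{Y_t(0)\mid\lambda_t\}=E\{h(W_t)\mid\lambda_t\},\tag{1}$$
and estimate it from the pre-treatment moments $E[g(Z_t)\{Y_t-h(W_t)\}]=0$. Their Theorem 3 treats a linear $h$ and a constant effect. Condition (1) fails in the simplest binary model.

**Example 1 (Binary outcomes).** Let the units be independent Bernoulli variables with means $\operatorname{expit}(c_j+\mu_j\xi_t)$, $j=0,\dots,N$, where $\mu_j>0$ and the factor $\xi_t$ ranges over an interval. For any $h$, the right side of (1) is a polynomial in the donors' logistic curves. Its complex poles therefore have real parts among the numbers $-c_j/\mu_j$, $j\in\mathcal D$. The left side has poles with real part $-c_0/\mu_0$. Unless this ratio coincides with that of a donor, no bridge function exists, however large $N$ is.

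We now state the conditions that replace (1). Constants do not depend on $N$ or $T$, and everything else may.

**Assumption 1 (Nonlinear factor model).** Given the factor path, the time series of the $N+1$ units are independent, with
$$E\,Y_t(0)=f_0(\lambda_t),\qquad E\,W_{jt}=f_j(\lambda_t).$$
The variables $W_{jt}$ and $\varepsilon_t=Y_t-EY_t$ have fourth moments at most $C$. The covariance matrix of $(\varepsilon_t)$ has eigenvalues at least $1/C$. Within each unit, the maximal correlation between the outcomes up to any date $t$ and those from $t+\ell$ on is at most $\varrho(\ell)=Ce^{-\ell/C}$.

Let $\mathbb T=\mathbb R^r/(2\pi\mathbb Z)^r$, with Lebesgue measure normalized to one. Write $|\theta|$ for the maximum norm and $f_\theta$ for the Fourier coefficients of $f$. Fix $s>1$ and $\eta>0$. Let $\mathcal G$ be the Gevrey space of functions on $\mathbb T$ with
$$\|f\|_{\mathcal G}=\sum_{\theta\in\mathbb Z^r}|f_\theta|\exp(\eta|\theta|^{1/s})<\infty .$$

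**Assumption 2 (Smooth responses and a factor index).** We have $\|f_j\|_{\mathcal G}\le C$ for $j=0,\dots,N$, and $|\mathcal D|=|\mathcal Z|=n=N/2$. There are known vectors $a_j\in\mathbb R^r$, with $|a_j|\le C$, such that for all $t$
$$\frac1n\sum_{j\in\mathcal D}a_jf_j(\lambda_t)=\lambda_t,\qquad \Big|\frac1n\sum_{j\in\mathcal Z}a_jf_j(\lambda_t)-\lambda_t\Big|\le \frac{C}{\sqrt n}.$$

**Remark 1.** The first identity is a normalization. It says that $r$ averages of the donors' means determine the factor, and it uses those averages as coordinates. It takes the place of a rank condition.

The second condition holds with high probability, for large $C$, if the controls are paired and each pair is split by a fair coin. The difference of the two average curves then has expected squared Sobolev norm $O(1/n)$.

Periodicity is not a restriction for bounded factors. One scales the $a_j$ so that the factors lie in a cube of side less than $2\pi$, and extends the curves with a cutoff. The space $\mathcal G$ contains cutoff functions because $s>1$.

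**Example 1 (continued).** Suppose $\xi_t$ and $c_j$ are bounded and $\mu_j\in[1/C,C]$, and take $a_j=1$. The average donor curve $m$ is analytic with derivative bounded below. In the coordinate $\lambda_t=m(\xi_t)$, all curves are analytic and bounded on a complex neighborhood of fixed width. The smoothness condition therefore holds for every $s>1$. The same argument covers probit and log-linear count models, and unit-specific analytic links with derivatives bounded below.

**Assumption 3 (Overlap).** There are known fixed sets $S\subset U\subset\mathbb T$, with $S$ closed and $U$ open, such that $\lambda_t\in S$ for $t\in\mathcal T_1$. There are densities $p_0,p_1\le C$, with $p_0\ge1/C$ on $U$ and $p_1=0$ outside $S$, and a constant $\kappa>0$, such that
$$\max_{|\theta|\le T^\kappa}\Big|\frac1{T_q}\sum_{t\in\mathcal T_q}e^{\mathrm i\theta^\top\lambda_t}-\int e^{\mathrm i\theta^\top x}p_q(x)\,dx\Big|\le T^{-\kappa},\qquad q=0,1.$$

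The densities need not be smooth, and the factors need not be stationary. For random factors, let $p_q$ be the average marginal density over $\mathcal T_q$. If the averages in the display have variances that decay polynomially in $T$, uniformly in $\theta$, then the display holds with probability tending to one for small $\kappa$.

## 3 A proximal approach without a confounding bridge

### 3.1 Construction of an approximate synthetic control

For $\theta\in\mathbb C^r$ define
$$\psi_\theta(W_t)=\prod_{j\in\mathcal D}\Big(1+\frac{\mathrm i\,\theta^\top a_jW_{jt}}{n}\Big),$$
and define $\psi_\theta(Z_t)$ by the same product over $\mathcal Z$. Each unit enters linearly. The mean of $\psi_\theta$ therefore depends only on the response curves, and not on the error distributions.

Let $\mathcal P_K$ be the space of real trigonometric polynomials with frequencies $|\theta|\le K$. For $P\in\mathcal P_K$, put
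$$P[W_t]=\sum_{|\theta|\le K}P_\theta\,\psi_\theta(W_t),$$
and define $P[Z_t]$ likewise. These statistics are real, and they are noisy versions of $P(\lambda_t)$.

Fix a real $\chi\in\mathcal G$ that equals one near $S$ and has support in $U$. Let $\chi_K\in\mathcal P_K$ be its Fourier truncation, and set $v_t=\chi_K[W_t]$. Multiplying by $v_t$ discounts dates at which the factor is outside the overlap region.

**Theorem 1 (Existence of an approximate bridge).** Under Assumptions 1 and 2 there are constants $c_0,c>0$ with the following property. Let $1\le K\le(c_0n)^{1/2}$ and $\delta_K=\exp(-cK^{1/s})$. Then some $H\in\mathcal P_K$ with $\|H\|_{\mathcal G}\le C\|f_0\|_{\mathcal G}$ satisfies

1. $|E\{v_tY_t-H[W_t]\}|\le C\|f_0\|_{\mathcal G}\,\delta_K$ for $t\in\mathcal T_0$;
2. $|E\{Y_t(0)-H[W_t]\}|\le C\|f_0\|_{\mathcal G}\,\delta_K$ whenever $\lambda_t\in S$;
3. $|H(x)|\le C\|f_0\|_{\mathcal G}\,\delta_K$ for $x\notin U$.

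Part 2 is an approximate form of (1), and part 1 supplies a pre-treatment moment condition. Part 3 allows us to stabilize the estimating equation at negligible cost in bias.

### 3.2 Estimation and inference for the effect on the treated

Let $b$ be the vector formed by the constant and the normalized sines and cosines, an orthonormal basis of $\mathcal P_K$. Its dimension is $d=(2K+1)^r$. Put
$$x_t=b[W_t],\qquad z_t=b[Z_t],\qquad M=\int_{\mathbb T\setminus U}bb^\top .$$
We solve the linear equation
$$\frac1{T_0}\sum_{t\in\mathcal T_0}z_t\,(v_tY_t-x_t^\top\widehat\gamma)=M\widehat\gamma,\tag{2}$$
and estimate the effect by
$$\widehat\tau=\frac1{T_1}\sum_{t\in\mathcal T_1}(Y_t-x_t^\top\widehat\gamma).$$
With $x_t=W_t$, $z_t=g(Z_t)$, $v_t=1$ and $M=0$, this would be the just-identified estimator of Shi et al. (2021).

The estimator is linear in the treated unit's outcomes. Define
$$\widehat A=\frac1{T_0}\sum_{\mathcal T_0}z_tx_t^\top+M,\qquad \bar x=\frac1{T_1}\sum_{\mathcal T_1}x_t,\qquad \widehat\beta^\top=\bar x^\top\widehat A^{-1}.$$
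Then $\widehat\tau=\sum_t\omega_tY_t$, where $\omega_t=-v_t\widehat\beta^\top z_t/T_0$ on $\mathcal T_0$ and $\omega_t=1/T_1$ on $\mathcal T_1$. The weights depend only on the controls.

Let $V$ be the variance of $\sum_t\omega_t\varepsilon_t$ given the controls. We estimate it, as in Newey and West (1987), by
$$\widehat V=\sum_{|t-t'|<L}\Big(1-\frac{|t-t'|}{L}\Big)\widehat e_t\widehat e_{t'},$$
where $\widehat e_t=-\widehat\beta^\top z_t(v_tY_t-x_t^\top\widehat\gamma)/T_0$ on $\mathcal T_0$ and $\widehat e_t=(Y_t-\widehat\tau-x_t^\top\widehat\gamma)/T_1$ on $\mathcal T_1$.

**Theorem 2 (Asymptotic normality).** Let Assumptions 1–3 hold, and let $1\le K\le\min\{(c_0n)^{1/2},(\log T)^{C}\}$ with $c_0$ sufficiently small.

(a) Whether or not $N$ is bounded,
$$\widehat\tau-\bar\tau=\sum_t\omega_t\varepsilon_t+\|f_0\|_{\mathcal G}\,O_P\{(NT)^{-1/2}+\delta_K\}.$$
Moreover $1/(CT)\le V=O_P(1/T)$ and $V^{-1/2}\sum_t\omega_t\varepsilon_t\to N(0,1)$ in distribution.

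(b) If also $K\ge(c^{-1}\log T)^s$, then
$$V^{-1/2}(\widehat\tau-\bar\tau)\xrightarrow{d}N(0,1).$$
If in addition the effect is constant, $L\to\infty$, $L=o(N)$ and $L\le T^{1/4}$, then $\widehat V/V\to1$ in probability.

(c) Suppose $K\ge(c^{-1}\log T)^s$ and $K^2/N\to0$. Suppose $p_0$ and $p_1$ are fixed, and that $w=p_1/p_0$, set to zero outside $U$, is continuous. Then
$$\widehat\tau-\bar\tau=\frac1{T_1}\sum_{\mathcal T_1}\varepsilon_t-\frac1{T_0}\sum_{\mathcal T_0}w(\lambda_t)\varepsilon_t+o_P(T^{-1/2}).$$

Parts (a) and (b) hold along every sequence of models that satisfies the assumptions with fixed constants, and so they hold uniformly. Part (b) applies as soon as $N\ge C(\log T)^{2s}$, with no upper limit on $N$. The expansion in (c) is that of the infeasible augmented weighting estimator that observes $\lambda_t$ and knows both $f_0$ and $w$.

If $N/(\log T)^{2s}\to\infty$, one choice of $K$ that meets all the requirements without knowledge of the constants is
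$$K=\lfloor\min\{(\log T)^{s/2}n^{1/4},(\log T)^{s+1}\}\rfloor .$$

**Remark 2 (Fixed $N$ and the linear model).** For a fixed, sufficiently large $N$, take $K=\lfloor(c_0n)^{1/2}\rfloor$. Part (a) then bounds the asymptotic bias by $C\exp\{-c'N^{1/(2s)}\}$.

This bias can be made to vanish when a linear SC exists. Let $W_t^\circ$ be a fixed number of further donors that satisfy Assumption 1, with curves $f^\circ$ in $\mathcal G$ and errors $\varepsilon^\circ_t$. Let $\widehat\alpha=\alpha+O_P(T^{-1/2})$ be their estimated linear weights. Applying the expansion in (a) to $Y_t-\alpha^\top W^\circ_t$ and to $W_t^\circ$ gives
$$\sum_t\omega_t(Y_t-\widehat\alpha^\top W_t^\circ)-\bar\tau=\sum_t\omega_t(\varepsilon_t-\alpha^\top\varepsilon_t^\circ)+\|f_0-\alpha^\top f^\circ\|_{\mathcal G}\,O_P\{(NT)^{-1/2}+\delta_K\}+O_P(T^{-1}+T^{-1/2}\delta_K).$$
When $f_0=\alpha^\top f^\circ$, as Shi et al. (2021) assume, the rate is root-$T$ for fixed $N$. Otherwise the same estimator is root-$T$ consistent once $N\ge C(\log T)^{2s}$.

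### 3.3 The number of control units cannot be reduced

Let $\mathcal M_T$ be the set of models, including factor paths, that have binary outcomes and a constant effect $\tau$ and satisfy Assumptions 1–3. We take $r=1$, $S=[0.9,1.1]$, $U=(0.7,1.3)$, $\kappa\le1/4$ and $C$ sufficiently large.

**Theorem 3 (Lower bound).** Let $\widetilde\tau$ be any estimator.

(a) If $N=o\{(\log T)^{2s}\}$, then for every $B>0$,
$$\liminf_{T\to\infty}\ \sup_{\mathcal M_T}\ \Pr\big(\sqrt T\,|\widetilde\tau-\tau|>B\big)\ge\tfrac12 .$$

(b) If $N$ is fixed, then $\widetilde\tau$ is not uniformly consistent over $\mathcal M_T$.

Theorems 2 and 3 together show that $(\log T)^{2s}$ is the exact order of the number of controls needed for root-$T$ inference.

**Remark 3 (Analytic curves).** In the proof of Theorem 3 the control curves are linear and known, and the treated curve is a constant plus one cosine. The same proof with $s=1$ shows that $N=o(\log^2T)$ is insufficient for curves that are analytic and bounded on a fixed complex neighborhood. Such curves satisfy the smoothness condition for every $s>1$, so $N\ge(\log T)^{2+\epsilon}$ is sufficient for every $\epsilon>0$.

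## 4 Discussion

The exact synthetic control or bridge function in proximal SC inference can be replaced by smoothness and a polylogarithmic number of controls. The estimator is still the solution of one linear moment equation, and it needs no model for the links or the error distributions.

The result has limitations. First, it uses conditions that are not needed when the linear model is exactly right: overlap, known index vectors $a_j$, and independence across all units. In that case Theorem 3 of Shi et al. (2021) applies with few units and can extrapolate beyond the pre-treatment range of the factors. Our Theorem 3 shows that, once a bridge function is not assumed, a growing number of units is unavoidable.

Second, the threshold is sharp in order for each $s>1$, but for analytic curves we determine only its exponent. Third, we have not optimized constants, and we report no simulation or application. Choosing $K$, $U$ and the $a_j$ from the data is left open.

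## Supplementary Material

Constants $C$ may change from line to line. Write $\zeta=K/\sqrt n\le\sqrt{c_0}$. For a multi-index $k$, write $|k|_1=k_1+\dots+k_r$. Since $x\mapsto x^{1/s}$ is subadditive, $\mathcal G$ is a Banach algebra, and $\|f\|_\infty\le\|f\|_{\mathcal G}$.

### A. Preliminary bounds

We use the following theorem (Csáki and Fischer 1963; Witsenhausen 1975). If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent over $j$, then the maximal correlation between $\bigvee_j\mathcal A_j$ and $\bigvee_j\mathcal B_j$ is the largest of the maximal correlations between $\mathcal A_j$ and $\mathcal B_j$.

The whole panel therefore obeys the bound $\varrho(\ell)$. For any square-integrable functions $F_t$ of the outcomes at date $t$,
$$\operatorname{Var}\Big(\sum_tF_t\Big)\le C\sum_t\operatorname{Var}(F_t).\tag{A1}$$

If $P,Q\in\mathcal P_K$ have $L^2$ norm at most one, then $PQ\in\mathcal P_{2K}$ has Fourier coefficients of modulus at most one. Under Assumption 3 and $K\le(\log T)^C$, for large $T$ and uniformly in such $P$ and $Q$,
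$$\Big|\frac1{T_q}\sum_{\mathcal T_q}(PQ)(\lambda_t)-\int PQ\,p_q\Big|\le(4K+1)^rT^{-\kappa}=o(1).\tag{A2}$$
In particular, $T_q^{-1}\sum_{\mathcal T_q}P(\lambda_t)^2\le C\|P\|_2^2$ for all $P\in\mathcal P_K$.

**Lemma 1.** Let Assumptions 1 and 2 hold, let $c_0$ be small, and let $P\in\mathcal P_K$.

(i) There is a linear map $\mathcal E$ from $\mathcal P_K$ to the real functions in $\mathcal G$ such that $\mathcal E1=1$, $E\,P[W_t]=(\mathcal EP)(\lambda_t)$, and
$$\|\mathcal EP-P\|_{\mathcal G}\le C\zeta^2\|P\|_{\mathcal G},\qquad \mathcal EP-P=\sum_{k\ne0}g_k\,\partial^kP,\qquad\|g_k\|_\infty\le C\zeta^2(6K)^{-|k|_1}.$$

(ii) $\operatorname{Var}(P[W_t])\le C\|P\|_{\mathcal G}^2/n$. Also, $v_t$ and the entries of $x_t$ and $z_t$ have bounded fourth moments.

(iii) If (A2) holds, then $T_q^{-1}\sum_{\mathcal T_q}E\{P[W_t]-P(\lambda_t)\}^2\le C\zeta^2\|P\|_2^2$. The same bound holds for $P[Z_t]$.

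*Proof.* Let $\theta\in\mathbb C^r$ with $|\theta|\le6K$, and put $\xi_j=\mathrm i\theta^\top a_j/n$. For small $c_0$ we have $\|\xi_jf_j\|_{\mathcal G}\le C|\theta|/n\le1/2$. Power series in $\mathcal G$ therefore define
$$R_\theta=\exp\Big[\sum_{j\in\mathcal D}\{\log(1+\xi_jf_j)-\xi_jf_j\}\Big],\qquad\text{with}\quad\|R_\theta-1\|_{\mathcal G}\le C|\theta|^2/n .$$
By independence across units and Assumption 2,
$$E\psi_\theta(W_t)=\prod_{j\in\mathcal D}\{1+\xi_jf_j(\lambda_t)\}=e^{\mathrm i\theta^\top\lambda_t}R_\theta(\lambda_t).$$

Define $(\mathcal EP)(x)=\sum_\theta P_\theta e^{\mathrm i\theta^\top x}R_\theta(x)$. This function is real because $R_{-\theta}=\overline{R_\theta}$ for real $\theta$. The first bound in (i) follows from the algebra property. The map $\theta\mapsto R_\theta$ is analytic, so $R_\theta-1=\sum_{k\neq0}g_k(\mathrm i\theta)^k$. Cauchy's estimate on the polydisc of radius $6K$ gives the bound on $g_k$. This proves (i).

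Independence also gives
$$\frac{\operatorname{Var}\psi_\theta(W_t)}{|E\psi_\theta(W_t)|^2}=\prod_{j\in\mathcal D}\Big\{1+\frac{|\xi_j|^2\operatorname{Var}W_{jt}}{|1+\xi_jf_j(\lambda_t)|^2}\Big\}-1\le\frac{C|\theta|^2}{n}.\tag{A3}$$
For real $\theta$, the standard deviation of $\psi_\theta(W_t)$ is thus at most $C|\theta|/\sqrt n$. Summing against $|P_\theta|$ gives the variance bound in (ii).

For real $\theta$ we also have $|1+\xi_jW_{jt}|^2=1+|\xi_j|^2W_{jt}^2$. Hence $E|\psi_\theta|^4\le(1+CK^2/n^2)^n\le C$, for both donors and proxies. Since $\sum_\theta|\chi_\theta|\le C$, this completes (ii).

For (iii), (A3) and the bound on $R_\theta$ show that $e^{-\mathrm i\theta^\top\lambda_t}\psi_\theta(W_t)-1$ has root mean square at most $C\zeta$ on the polydisc. The same holds for $Z_t$, whose mean has one extra factor $\exp\{O(K/\sqrt n)\}$.

Expand this random entire function as $\sum_kB_{tk}(\mathrm i\theta)^k$. Cauchy's formula gives $(E|B_{tk}|^2)^{1/2}\le C\zeta(6K)^{-|k|_1}$, and
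$$P[W_t]-P(\lambda_t)=\sum_kB_{tk}\,\partial^kP(\lambda_t).$$
By (A2), the root mean square of $\partial^kP(\lambda_t)$ over $\mathcal T_q$ is at most $C\|\partial^kP\|_2\le CK^{|k|_1}\|P\|_2$. Minkowski's inequality now gives (iii). ∎

### B. Proof of Theorem 1

By linearity, assume $\|f_0\|_{\mathcal G}=1$. Let $\Pi$ denote Fourier truncation to $|\theta|\le K$. It has norm one on $\mathcal G$, and
$$\|f-\Pi f\|_\infty\le\epsilon_K\|f\|_{\mathcal G},\qquad\epsilon_K=\exp(-\eta K^{1/s}).$$

*Step 1: solving the bridge equation.* By Lemma 1(i), for small $c_0$ the operator $\Pi\mathcal E$ is within $1/2$ of the identity on $(\mathcal P_K,\|\cdot\|_{\mathcal G})$. Its inverse therefore has norm at most two. Put
$$G=f_0\,\mathcal E\chi_K,\qquad H=(\Pi\mathcal E)^{-1}\Pi G .$$
Then $G$, $H$ and $\mathcal EH$ have bounded $\mathcal G$-norms. Since $\Pi(\mathcal EH-G)=0$,
$$\|\mathcal EH-G\|_\infty\le C\epsilon_K.\tag{B1}$$
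For $t\in\mathcal T_0$, independence gives $E(v_tY_t)=G(\lambda_t)$. This proves part 1.

*Step 2: a weighted estimate.* Let $\nu$ be a fixed trigonometric polynomial with $0<\nu\le2$. Let $D\geq1$ bound both its degree and every $\|\partial_l\nu/\nu\|_\infty$. Let $m\le K/D$ be a nonnegative integer. For $P\in\mathcal P_K$,
$$\nu^m\partial_lP=\partial_l(\nu^mP)-m\,\frac{\partial_l\nu}{\nu}\,\nu^mP .$$
The polynomial $\nu^mP$ has degree at most $2K$. Bernstein's inequality therefore gives $\|\nu^m\partial_lP\|_\infty\le3K\|\nu^mP\|_\infty$. Since $\partial_lP\in\mathcal P_K$, we may iterate to obtain
$$\|\nu^m\partial^kP\|_\infty\le(3K)^{|k|_1}\|\nu^mP\|_\infty .$$
Lemma 1(i) now yields $\|\nu^m(\mathcal EP-P)\|_\infty\le C2^r\zeta^2\|\nu^mP\|_\infty$. For small $c_0$, it follows that
$$\tfrac12\|\nu^mP\|_\infty\le\|\nu^m\mathcal EP\|_\infty\le\tfrac32\|\nu^mP\|_\infty.\tag{B2}$$

*Step 3: localization.* For any two disjoint closed subsets of $\mathbb T$, the Weierstrass theorem provides such a $\nu$ with $\nu\ge1$ on the first and $\nu\le1/2$ on the second. We use two such polynomials below, with a common $D$. Take $m=\lfloor c_1K^{1/s}\rfloor$ with $c_1=\min(\eta/2,1/D)$. Then $2^{-m}+2^m\epsilon_K\le C\delta_K$ for a suitable $c>0$.

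First choose $\nu\ge1$ on $\mathbb T\setminus U$ and $\nu\le1/2$ on the support of $\chi$. Then
$$\|\nu^m\chi_K\|_\infty\le\|\nu^m\chi\|_\infty+C2^m\epsilon_K\le C\delta_K .$$
The upper bound in (B2) gives $\|\nu^mG\|_\infty\le C\delta_K$. The lower bound in (B2), together with (B1), gives
$$\|\nu^mH\|_\infty\le2\|\nu^mG\|_\infty+C2^m\epsilon_K\le C\delta_K .$$
This proves part 3.

Next choose $\nu\ge1$ on $S$ and $\nu\le1/2$ on the support of $1-\chi$. As before, $\|\nu^m(\chi_K-1)\|_\infty\le C\delta_K$. Since $\mathcal E1=1$, (B2) gives $|\mathcal E\chi_K-1|\le C\delta_K$ on $S$. Hence $|G-f_0|\le C\delta_K$ on $S$, and (B1) proves part 2. ∎

### C. Proof of Theorem 2

Throughout, $d$ is bounded by a power of $\log T$. Lemma 1(iii) and (A2) imply that, for every nonrandom vector $a$,
$$\frac1{T_q}\sum_{\mathcal T_q}E(a^\top x_t)^2\le C\|a\|^2,\qquad\frac1{T_0}\sum_{\mathcal T_0}E(a^\top z_t)^2\le C\|a\|^2.\tag{C1}$$

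*Step 1: stability.* Let
$$A_0=\int bb^\top(p_0+\mathbb 1_{\mathbb T\setminus U}).$$
Its eigenvalues are bounded above and away from zero, by Assumption 3. Lemma 1(iii), (A2) and the Cauchy–Schwarz inequality give $\|E\widehat A-A_0\|\le C\zeta+o(1)$ in operator norm. Thus $E\widehat A$ has a bounded inverse when $c_0$ is small.

Applying (A1) to each entry gives
$$\|\widehat A-E\widehat A\|=O_P(d/\sqrt T),\qquad\|\bar x-E\bar x\|=O_P(\sqrt{d/T}).$$
Also $\|E\bar x\|\le C$ by (C1). Hence $\widehat A$ is invertible with probability tending to one. With $\beta^\top=(E\bar x)^\top(E\widehat A)^{-1}$,
$$\|\widehat A^{-1}\|=O_P(1),\qquad\|\beta\|\le C,\qquad\|\widehat\beta-\beta\|=O_P(d/\sqrt T).\tag{C2}$$

*Step 2: the remainder.* We have
$$\widehat\tau-\bar\tau-\sum_t\omega_t\varepsilon_t=\sum_t\omega_tf_0(\lambda_t).$$
This is linear in $f_0$, so assume $\|f_0\|_{\mathcal G}=1$ in this step. Write $H=\gamma^\top b$ and $u_t=v_tf_0(\lambda_t)-H[W_t]$. Since $\widehat\beta^\top\widehat A\gamma=\bar x^\top\gamma$,
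$$\sum_t\omega_tf_0(\lambda_t)=\frac1{T_1}\sum_{\mathcal T_1}\{f_0(\lambda_t)-H[W_t]\}+\widehat\beta^\top M\gamma-\widehat\beta^\top\frac1{T_0}\sum_{\mathcal T_0}z_tu_t.\tag{C3}$$

The first term has mean $O(\delta_K)$ by part 2 of Theorem 1. Its variance is $O\{1/(nT)\}$ by Lemma 1(ii) and (A1).

The second term is $O_P(\delta_K)$. Indeed, Bessel's inequality and part 3 of Theorem 1 give $\|M\gamma\|\le\|H\mathbb 1_{\mathbb T\setminus U}\|_2\le C\delta_K$.

For the third term, $u_t$ is independent of $z_t$, and
$$|Eu_t|\le C\delta_K,\qquad Eu_t^2\le C(n^{-1}+\delta_K^2).$$
By (A1) and (C1), for every nonrandom unit vector $a$, the variable $a^\top T_0^{-1}\sum_{\mathcal T_0} z_tu_t$ has root mean square at most $C\{\delta_K+(nT)^{-1/2}\}$. Apply this in the direction of $\beta$ and in each coordinate direction. By (C2), the third term is
$$O_P\big[(1+d^{3/2}T^{-1/2})\{\delta_K+(nT)^{-1/2}\}\big].$$
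This proves the expansion in (a).

*Step 3: normality.* Since $v_t$ and $z_t$ are independent, Lemma 1(ii), (C1) and (C2) give
$$T_1^{-1}\le\sum_t\omega_t^2=O_P(T^{-1}),\qquad\sum_t\omega_t^4=O_P(d^2T^{-3}).\tag{C4}$$
The errors $\varepsilon_t$ are independent of the controls. By (A1) and the eigenvalue condition, $V$ lies between two constant multiples of $\sum_t\omega_t^2$.

Condition on the controls and put $\bar\omega_t=\omega_t/\sqrt V$. Then $\sum_t\bar\omega_t^2\le C$ and $\sum_t\bar\omega_t^4=O_P(d^2/T)$. Divide the dates into blocks of length $\lfloor T^{1/4}\rfloor$, separated by gaps of length $\lfloor T^{1/8}\rfloor$.

The gaps contain $O(T^{7/8})$ dates. Their contribution to $\sum_t\bar\omega_t\varepsilon_t$ has variance at most $C(T^{7/8}\sum_t\bar\omega_t^4)^{1/2}=o_P(1)$.

Replacing the block sums by independent copies changes the characteristic function and the variance of their total by at most $CT^2\varrho(\lfloor T^{1/8}\rfloor)=o(1)$. The fourth moments of the block sums add to at most $CT^{3/4}\sum_t\bar\omega_t^4=o_P(1)$. Lyapunov's theorem completes (a).

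Under the condition in (b), $\delta_K\le1/T$ and $N\to\infty$. The remainder in (a) is then $o_P(T^{-1/2})$, which proves the normal limit in (b).

*Step 4: variance estimation.* Equation (2) gives
$$\widehat\gamma-\gamma=\widehat A^{-1}\Big\{\frac1{T_0}\sum_{\mathcal T_0}z_t(v_t\varepsilon_t+u_t)-M\gamma\Big\}=O_P(\sqrt{d/T}).$$
Let $e_t=\omega_t\varepsilon_t$. With a constant effect $\tau$,
$$\widehat e_t-e_t=\begin{cases}-\widehat\beta^\top z_t\{u_t-x_t^\top(\widehat\gamma-\gamma)\}/T_0,&t\in\mathcal T_0,\\[2pt] \{f_0(\lambda_t)-H[W_t]-x_t^\top(\widehat\gamma-\gamma)-(\widehat\tau-\tau)\}/T_1,&t\in\mathcal T_1.\end{cases}$$
The moment bounds above yield $T\sum_t(\widehat e_t-e_t)^2=O_P(n^{-1}+d^3/T)$.

Let $\widetilde V$ be $\widehat V$ with $e_t$ in place of $\widehat e_t$. The Bartlett quadratic form is positive semidefinite with norm at most $L$. Hence
$$|\widehat V^{1/2}-\widetilde V^{1/2}|\le\Big\{L\sum_t(\widehat e_t-e_t)^2\Big\}^{1/2}=o_P(T^{-1/2}).$$

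Given the controls, the bias of $\widetilde V$ for $V$ is at most
$$C\sum_t\omega_t^2\sum_{\ell\ge1}\min(1,\ell/L)\varrho(\ell)=o(V).$$
For each lag $\ell<L$, the mixing bound gives $\operatorname{Var}(\sum_te_te_{t+\ell})\le CL\sum_t\omega_t^4$. So the conditional standard deviation of $\widetilde V$ is at most $CL^{3/2}(\sum_t\omega_t^4)^{1/2}$, which is $o_P(1/T)$ by (C4). This proves (b).

*Step 5: the oracle expansion.* Now $\zeta\to0$. By Lemma 1(iii) and (A2),
$$\|E\widehat A-A_0\|\to0,\qquad\Big\|E\bar x-\int b\,p_1\Big\|\to0 .$$
Thus $\|\beta-\beta_0\|\to0$, where $\beta_0=A_0^{-1}\int b\,p_1$.

Since $w\,(p_0+\mathbb 1_{\mathbb T\setminus U})=p_1$, the function $\beta_0^\top b$ is the projection of $w$ on $\mathcal P_K$ in $L^2(p_0+\mathbb 1_{\mathbb T\setminus U})$. The Fejér means $w_K\in\mathcal P_K$ converge uniformly to $w$. Therefore $\|\beta^\top b-w_K\|_2\to0$. Lemma 1(iii) and (A2) then give
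$$\frac1{T_0}\sum_{\mathcal T_0}E\{\beta^\top z_t-w(\lambda_t)\}^2\to0 .$$

Lemma 1(i) and (ii) give $\max_tE\{v_t-\chi(\lambda_t)\}^2\to0$, and $\chi w=w$. Using the independence of $v_t$ and $z_t$, and then (C2), we obtain
$$\sum_{\mathcal T_0}\{\omega_t+w(\lambda_t)/T_0\}^2=o_P(1/T).$$
Applying (A1) to the errors, conditionally on the controls, proves (c). ∎

### D. Proof of Theorem 3

Fix a $C^1$ density $p_0$ supported in $[1/2,3/2]$ and positive on the closure of $U$. Fix a $C^1$ density $p$ supported in $S$. Draw the $\lambda_t$ independently, from $p_0$ before treatment and from a density $p_1$, specified below, after treatment.

Given the path, let all outcomes be independent, with $W_{jt}\sim\text{Bernoulli}(\lambda_t/2)$ and $a_j=2$. The curve $\lambda/2$ on $[1/2,3/2]$ extends to an element of $\mathcal G$. By Chebyshev's inequality and a union bound, the path violates Assumption 3 with probability $O(T^{3\kappa-1})=o(1)$. It therefore suffices to bound error probabilities averaged over the random path.

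Write $\pi_y(\lambda)$ for the probability that the control vector at a given date equals $y\in\{0,1\}^N$.

*(a)* Put
$$k=\Big\lfloor\Big(\frac{\log T}{4\eta}\Big)^s\Big\rfloor,\qquad\Delta=\frac{6B}{\sqrt T},\qquad p_1(\lambda)=\frac{p(\lambda)(1+\cos k\lambda)}{c_k},$$
where the normalizing constant $c_k$ tends to one. Let $Y_t$ be Bernoulli, and compare the two models
$$(f_0,\tau)=\big(\tfrac12,\ \Delta/2\big)\qquad\text{and}\qquad(f_0,\tau)=\big(\tfrac12+\Delta\cos k\lambda,\ 0\big).$$
Both are admissible for large $T$, because $\|\Delta\cos k\lambda\|_{\mathcal G}\le\Delta T^{1/4}\to0$.

The controls have the same law in both models. Given the control vector at date $t$, the two success probabilities of $Y_t$ lie in $[1/4,3/4]$. They differ by $\Delta$ times the conditional mean of $\phi_q(\lambda_t)$, where
$$\phi_0=\cos k\lambda\ \ \text{before treatment},\qquad\phi_1=\cos k\lambda-\tfrac12\ \ \text{after treatment}.$$
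Since $\phi_q$ is bounded, the square of this conditional mean is at most a constant times its absolute value. The Kullback–Leibler divergence contributed by one date is therefore at most
$$C\Delta^2\sum_y\Big|\int\phi_q\,p_q\,\pi_y\Big|.$$

Now
$$\phi_0p_0=p_0\cos k\lambda,\qquad\phi_1p_1=\frac{p\,(\cos k\lambda+\cos2k\lambda)}{2c_k}.$$
Also $\sum_y|\pi_y'(\lambda)|$ is at most the square root of the Fisher information, which is at most $C\sqrt N$. For $f\in\{p_0,p\}$ and $k'\in\{k,2k\}$, integration by parts gives
$$\sum_y\Big|\int\cos(k'\lambda)\,f\,\pi_y\Big|\le\frac1k\int\Big(|f'|+f\sum_y|\pi_y'|\Big)\le\frac{C\sqrt N}{k}.$$

The dates are independent, so the total divergence is at most $CB^2\sqrt N/k$. This tends to zero when $N=o\{(\log T)^{2s}\}$. By Pinsker's inequality, the total variation distance between the two laws also tends to zero.

The two effects differ by $3B/\sqrt T$, so no estimate can be within $B/\sqrt T$ of both. The two error probabilities therefore sum to at least $1-o(1)$. This proves (a).

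*(b)* Take $p_1=p$. The $2N+2$ functions $\lambda^lp_0$ and $\lambda^lp$, $0\le l\le N$, are linearly independent, because $p_0>0$ and $p=0$ on an interval in $U\setminus S$. Trigonometric polynomials are dense in $L^2$. Hence some real trigonometric polynomial $\phi$ satisfies
$$\int\phi\,\lambda^lp_0=0,\qquad\int(\phi-1)\,\lambda^lp=0,\qquad0\le l\le N.$$

Each $\pi_y$ is a polynomial of degree at most $N$. For a small fixed $\Delta>0$, the admissible models $(f_0,\tau)=(\tfrac12,\Delta)$ and $(f_0,\tau)=(\tfrac12+\Delta\phi,0)$ therefore give exactly the same law to the observed data. Their effects differ by $\Delta$, which proves (b). ∎
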